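# Almost-Linear Time Minimization of Sparse Higher Order Submodular Functions without a Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based solvers for higher order submodular functions assume that the function is a sum of small terms, each of which is submodular. We remove this assumption. Suppose that each of the $n$ variables of a submodular function interacts with at most $d$ others, and that its values are integers bounded by $U$. We find an exact minimizer with $(d\log nU)^{O(1)}$ minimum-cost flow computations, in deterministic time $n^{1+o(1)}(d\log nU)^{O(1)}$. The networks contain no auxiliary variables, and the individual terms of the function may be arbitrary. For this class, the earlier bounds with logarithmic dependence on $U$ are those of general solvers, which are cubic in $n$. We also show that the assumption is a real restriction: for every $n\ge9$ there is a fourth order submodular function with $d=8$ that is not a sum of submodular functions of fewer than $n$ variables each.

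**Keywords:** submodular functions, pseudo-Boolean functions, Markov random fields, decomposition, max-flow/mincut algorithm, minimum-cost flow

## 1 Introduction

Many labeling problems in computer vision and machine learning require the minimum of a submodular energy with millions of variables. These energies are usually sparse: the cost of flipping a variable depends only on a few of its neighbours. Fast algorithms rely on a further property, namely that the energy is submodular term by term. This paper shows that sparsity alone is enough.

**General solvers:** Cutting plane methods minimize an integer-valued submodular function bounded by $U$ with $O(n^2\log nU)$ evaluations and $n^3\log^{O(1)}(nU)$ further time [16, 14]. See [9] for recent progress on strongly polynomial algorithms. Subgradient methods are nearly linear in $n$ but polynomial in $U$ [1], and $U$ typically grows at least linearly with the size of an image.

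**Specialized solvers:** One max-flow computation minimizes a submodular function of order two [12] or three [3]. Živný, Cohen and Jeavons [23] proved that some fourth order submodular functions cannot be made quadratic and submodular with any number of auxiliary variables (AVs). When such a transformation of a $k$-variable term exists, Ramalingam, Russell, Ladický and Torr [19] find it by linear programming and bound the number of AVs by the Dedekind number.

Other algorithms work directly on sums of submodular terms [15, 17]. The closest to ours is due to Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [2]. They minimize a sum of polynomially bounded submodular terms of constant size in max-flow time, up to logarithmic factors. With the flow algorithms of [6, 5], this is almost-linear time. All these methods need a decomposition into submodular terms.

**Notations:** Let $V=\{1,\dots,n\}$. We identify a Boolean labeling with the set of variables labeled 1, and assume $f(\emptyset)=0$. The *order* of $f:2^V\to\mathbb R$ is the degree of its multilinear polynomial. For $b\in\mathbb R^V$ we write $b(S)=\sum_{i\in S}b_i$. The first derivative and the negated second derivative of $f$ are
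$$f_i(X)=f(X\cup i)-f(X\setminus i),\qquad I(i,j\mid X)=f_i(X\setminus j)-f_i(X\cup j).$$
The latter is symmetric in $i$ and $j$.

**Definition 1.** The function $f$ is *submodular* if $I(i,j\mid X)\ge0$ for all $i\neq j$ and all $X$.

**Definition 2.** A graph $G$ on $V$ is an *interaction graph* of $f$ if $I(i,j\mid X)=0$ for all $X$ whenever $i$ and $j$ are not adjacent. Equivalently, any two variables that share a monomial of $f$ are adjacent.

Thus $f$ is the energy of a Markov random field on $G$. Throughout, $d$ is an upper bound on the degrees of $G$, with $2\le d\le n$.

### 1.1 Problem Statement and main contributions

**Minimization without a decomposition:** We are given $G$, a bound $U\geq 1$, and the ability to evaluate $f$. Only the function as a whole is assumed to be submodular.

**Theorem 1.** *Let $f:2^V\to\mathbb Z$ be submodular, with $|f|\le U$ and an interaction graph of maximum degree at most $d$. A deterministic algorithm finds an exact minimizer of $f$ using*

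- *$d^{O(1)}\log^3(nU)$ minimum-cost flow computations, each on at most $n+2$ nodes and $n\,d^{O(1)}\log(nU)$ arcs, and*
- *$n\,d^{O(1)}\log^3(nU)$ evaluations of $f$ on sets of at most $d+1$ elements.*

*Apart from the evaluations, its running time is $n^{1+o(1)}(d\log nU)^{O(1)}$.*

Section 5 extends the theorem to sums of such functions, which include the sums of small terms treated in [2], and to multi-label functions.

**Decompositions need not exist:** Theorem 1 cannot be obtained by first splitting $f$ into small submodular terms.

**Theorem 2.** *For every $n\ge9$ there is a fourth order submodular function $F$ of $n$ variables, with an interaction graph of degree $8$, such that in every expression of $F$ as a sum of submodular functions some summand depends on all $n$ variables.*

**Method:** Our outer loop follows [2]: approximate the function by a graph around a point of its base polytope, then improve the point by a max-flow. In [2] the graph is rebuilt at each new point by applying the cut approximation of Devanur et al. [8] to each term separately. We have no terms to apply it to, so two new steps are needed.

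1. At a *vertex* of the base polytope we build the graph from local queries (Section 3).
2. We rewrite the improved point as an average of a few vertices, up to a small flow (Section 4). The average of their graphs is the next graph.

The first step can be viewed as a quantitative, local version of the partial order of an extreme base [4]. Its proof borrows the conditional independence reasoning of Bayesian networks [22], which was applied to submodular functions in [21]. Keeping an average of vertices together with a flow goes back to [7, 13], and the exponential congestion costs of the second step are in the tradition of [18].

### 1.2 Limitations of Current Approaches and Open Problems

**Decomposition of submodular functions:** A third order submodular function is a sum of submodular terms of three variables [3]. The corresponding question for higher orders is listed as open in [19]. Because recognizing fourth order submodular functions is hard [11], its authors doubted that flow-based solvers could reach beyond functions with a known decomposition. Theorem 2 answers the decomposition question negatively, with no complexity assumption. Theorem 1 shows that flow-based solvers nevertheless handle every sparse submodular function.

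**Non-Boolean problems:** Encoding a multi-label variable by Boolean ones preserves sparsity. We therefore do not need a submodularity-preserving reduction of the order, which is the obstacle discussed in [19].

**Variables of high degree:** Our bounds are large polynomials in $d$. They give no improvement for a dense polynomial that comes without a decomposition.

## 2 Preliminaries

Let $N(i)$ be the set of neighbours of $i$ in $G$, let $N[i]=N(i)\cup i$, and let $B_2(i)$ and $B_3(i)$ be the balls of radius 2 and 3 around $i$. Since $d\geq2$,
$$|B_3(i)|\le 1+d+d(d-1)+d(d-1)^2\le d^3.$$
The derivative $f_i(X)$ is nonincreasing in $X$ and depends only on $X\cap N(i)$. It therefore costs two evaluations on sets of at most $d+1$ elements.

For an ordering $\sigma$ of $V$, let $\sigma[v]$ be the set of elements that precede $v$. The *greedy vector* of $\sigma$ is given by $b^\sigma_v=f_v(\sigma[v])$. It satisfies $b^\sigma(S)=f(S)$ for each prefix $S$ of $\sigma$. An arc $(u,v)$ is *$\sigma$-forward* if $u$ precedes $v$.

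For capacities $c\ge0$ on ordered pairs, put $\mathrm{cut}_c(S)=\sum_{u\in S,\,v\notin S}c_{uv}$. For real values $\psi$ on arcs, $\partial\psi\in\mathbb R^V$ denotes outflow minus inflow. A set *separates* two elements if it contains exactly one of them.

**Definition 3.** A pair $(b,c)$ is a *$K$-model* of $f$ if it satisfies the following conditions.

- **(M1)** $b(S)+\mathrm{cut}_c(S)/K\le f(S)$ for all $S$.
- **(M2)** For every ordering $\sigma$ there is a $\psi$, supported on $\sigma$-forward arcs, with $|\psi_e|\le c_e$ for all $e$ and $\partial\psi=b^\sigma-b$.

Apply (M2) to an ordering that has $S$ as a prefix. No forward arc enters $S$, so
$$f(S)\le b(S)+\mathrm{cut}_c(S).\tag{1}$$
A model therefore places $f$ between two quadratic submodular functions, and $b(V)=f(V)$. An average of $K$-models is again a $K$-model.

We use three known facts.

- **(F1)** A minimum-cost flow on $m$ arcs, with integer demands and capacities bounded by $U'$ and integer costs bounded by $C$, can be found deterministically in time $m^{1+o(1)}\log U'\log C$ [5, Theorem 1.1].
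- **(F2)** Suppose $\beta(V)=0$ and, for every $Z$, $|\beta(Z)|$ is at most the total capacity of the arcs of a network whose ends are separated by $Z$. Then $\beta=\partial\psi$ for some $\psi$ on that network with $|\psi_e|\le c_e$ [10].
- **(F3)** One max-flow computation gives a minimizer of $b(S)+\mathrm{cut}_c(S)$, and a flow $0\le\varphi\le c$ such that $(b+\partial\varphi)(Y)$ is at least this minimum for every $Y$. The flow is integral if the data are. This is the max-flow/mincut theorem.

## 3 Transforming a Sparse Function to a Graph Model

**Theorem 3.** *For every ordering $\pi$ there are integer capacities $c^\pi$, on at most $nd^2$ arcs, such that $(b^\pi,c^\pi)$ is a $2d^9$-model of $f$. They can be computed with $O(nd^2)$ derivatives and $n\,d^{O(1)}$ arithmetic operations.*

In this section we rename the variables so that $\pi$ is the natural ordering. We write $b=b^\pi$, $g=f-b$ and $S_{<j}=\{i\in S:i<j\}$.

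### 3.1 Two expressions for the slack

Define
$$q_j(S)=f_j(S_{<j})-b_j,\qquad r_p(S)=b_p-f_p(V_{<p}\cup S).$$
Both are nonnegative. The function $q_j$ is nonincreasing and depends only on $S\cap N(j)$. The function $r_p$ is nondecreasing.

**Lemma 1.** *For every $S$,*
$$g(S)=\sum_{j\in S}q_j(S)=\sum_{p\notin S}r_p(S).$$
*Moreover, $q_j(S)\le\sum_{p\in N(j)\setminus S}r_p(S)$ for every $j\in S$.*

*Proof.* The first equality is telescoping. For $j\in S$ and $p\notin S$ with $p<j$, let
$$m_{jp}=I(j,p\mid V_{<p}\cup S_{<j})\ge0.$$
Adding the elements of $V_{<j}\setminus S$ to $S_{<j}$ in increasing order gives $q_j(S)=\sum_pm_{jp}$. Adding the elements of $S$ larger than $p$ to $V_{<p}$ in increasing order gives $r_p(S)=\sum_jm_{jp}$. This proves the second equality. The inequality holds because $m_{jp}\le r_p(S)$, and $m_{jp}=0$ unless $p\in N(j)$. ∎

For $u\notin R$, the first equality also gives
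$$f_u(R)-b_u=q_u(R\cup u)+\sum_{j\in R\cap N(u)}\big(q_j(R\cup u)-q_j(R)\big).\tag{2}$$

### 3.2 Local capacities

For $p\in N(j)$ define
$$a_{jp}=\min\{\lambda_j(D):\ j\in D\subseteq N[j]\setminus p\},\qquad\text{where }\ \lambda_j(D)=\max_{l\in N(j)\setminus D}r_l(D).$$
Set $a_{jp}=0$ for all other pairs.

**Lemma 2.** *The numbers $a_{jp}$ have the following properties.*

*(a) $a_{jp}=0$ unless $p<j$.*

*(b) If $j\in S$ and $p\notin S$, then $a_{jp}\le\sum_{l\in N(j)\setminus S}r_l(S)$.*

*(c) If $j\in S$, $\theta\geq0$ and $a_{jp}\le\theta$ for all $p\notin S$, then $q_j(S)\le d\theta$.*

*(d) For each $j$, all the $a_{jp}$ can be computed with $O(d^2)$ derivatives.*

*Proof.* (a) If $p>j$, take $D=N[j]\cap V_{\le j}$. Every $l\in N(j)\setminus D$ has $D\subseteq V_{<l}$, so $r_l(D)=0$.

(b) Take $D=S\cap N[j]$ and use the monotonicity of $r_l$.

(c) For each $p\in N(j)\setminus S$, let $D_p$ attain $a_{jp}$. Let $D$ be the intersection of $N[j]$ and all these sets, so that $j\in D\subseteq S$. Each $l\in N(j)\setminus D$ is missing from some $D_p$, and hence $r_l(D)\le r_l(D_p)\le\theta$. By Lemma 1, $q_j(S)\le q_j(D)\le d\theta$.

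(d) Start with $D^0=\{j\}$. Obtain $D^t$ by adding an element $l_t$ that attains the maximum in $\lambda_j(D^{t-1})$. We claim that $a_{jl_t}=\min_{s<t}\lambda_j(D^s)$. The sets $D^s$ with $s<t$ are feasible, which gives one inequality. For the other, take any feasible $D$ and the first $s\le t$ with $l_s\notin D$. Then $D\supseteq D^{s-1}$, so $\lambda_j(D)\ge r_{l_s}(D)\ge\lambda_j(D^{s-1})$. ∎

Parts (b) and (c) already give $\mathrm{cut}_a/d^2\le g\le d\cdot\mathrm{cut}_a$. To obtain (M2) we must also add the arcs implied by local paths.

For distinct $u,v\in N[p]$, let $a^p_{uv}$ be the maximum, over directed paths from $u$ to $v$ inside $B_2(p)$, of the smallest value of $a$ on the path. Set $a^p_{uv}=0$ for all other pairs. By Lemma 2(a), $a^p_{uv}>0$ implies $v<u$. Our capacities are
$$c^\pi=2d^4\sum_{p\in V}a^p.$$

The next lemma is the main step. It bounds a second derivative by the capacities of arcs that cross a given partition, counting only arcs that point out of the conditioning set together with $i$ and $p$.

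**Lemma 3.** *Let $p<i$ be neighbours, let $X\subseteq V_{<i}\setminus p$, and let $Z$ separate $i$ from $p$. Let $\theta\ge0$, and suppose that $a^p_{uv}\le\theta$ whenever*
$$u\in X\cup\{i,p\},\qquad v\notin X\cup\{i\},\qquad Z\text{ separates }u\text{ from }v.$$
*Then $I(i,p\mid X)\le2d^3\theta$.*

*Proof.* Replacing $Z$ by its complement if necessary, assume $i\in Z$. Call an arc $(j,l)$ *strong* if $j\in B_2(p)$ and $a_{jl}>\theta$. Call a set *closed* if no strong arc leaves it. Closed sets are preserved by union and intersection, and prefixes of $V$ are closed. By Lemma 2(c),
$$q_j(S)\le d\theta\qquad\text{for closed $S$ and }j\in S\cap B_2(p).\tag{3}$$

Let $A$ and $A'$ be the smallest closed sets containing, respectively,
$$(X\cup i)\cap N[p]\cap Z\qquad\text{and}\qquad\big((X\cup p)\cap N[p]\big)\setminus Z.$$
A strong path between distinct $u,v\in N[p]$ stays in $B_2(p)$, so it forces $a^p_{uv}>\theta$. Consider any $v\in N[p]\setminus(X\cup i)$. By the hypothesis, $v\notin A'$ if $v\in Z$, and $v\notin A$ if $v\notin Z$. In particular $p\in A'\setminus A$. Also $A'\subseteq V_{<i}$, because this prefix is closed, so $i\in A\setminus A'$. Hence $M=A\cap A'$ satisfies $M\cap N[p]\subseteq X$.

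Put $Y=M\cup(X\cap A')$. Then
$$M\subseteq Y\subseteq A'\setminus p,\qquad Y\cap N(p)\subseteq X,\qquad (X\cup i)\cap N(p)\subseteq Y\cup A.$$
Since $f_p$ is nonincreasing and depends only on $N(p)$,
$$I(i,p\mid X)\le f_p(Y)-f_p(Y\cup A)=\sum_{u\in(A\setminus M)\cap N(p)}I(u,p\mid Y\cup A_{<u}).$$

Fix one of these at most $d$ elements $u$. Let $R=M\cup A_{<u}$ and $R'=A'\cup A_{<u}$. Neither set contains $u$, and
$$R\subseteq Y\cup A_{<u}\subseteq Y\cup A_{<u}\cup p\subseteq R'.$$
The term for $u$ is therefore at most $f_u(R)-f_u(R')$.

The set $R\cup u=M\cup A_{\le u}$ is closed, so (2) and (3) give $f_u(R)-b_u\le d\theta$. The set $R'$ is closed and $N(u)\subseteq B_2(p)$, so they also give $f_u(R')-b_u\ge-d^2\theta$. The whole sum is at most $d(d+d^2)\theta\le2d^3\theta$. ∎

### 3.3 Proof of Theorem 3

The arcs of $c^\pi$ join variables at distance at most two, so there are at most $nd^2$ of them. The computation consists of Lemma 2(d) and bottleneck path computations inside each ball $B_2(p)$.

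**Property (M1).** Fix $S$ and $p$. There are at most $(d+1)^2/4\le d^2$ pairs $u\in N[p]\cap S$, $v\in N[p]\setminus S$. Every path from $u$ to $v$ inside $B_2(p)$ has an arc leaving $S$. Lemma 2(b) then gives $a^p_{uv}\le\sum_{l\in B_3(p)\setminus S}r_l(S)$. Each $l$ lies in at most $d^3$ of the balls $B_3(p)$, so
$$\mathrm{cut}_{c^\pi}(S)\le2d^4\cdot d^2\cdot d^3\sum_{l\notin S}r_l(S)=2d^9g(S).$$

**Property (M2).** Fix an ordering $\sigma$. For each pair $p<i$ with $i\in\sigma[p]$, put on the arc $(i,p)$ the flow
$$\chi_{ip}=I(i,p\mid X_{ip}),\qquad X_{ip}=V_{<i}\cap\sigma[p].$$
Summed in the order of $\sigma$, the flow out of $v$ telescopes to $f_v(V_{<v}\cap\sigma[v])-f_v(V_{<v})$. Summed in the natural order, the flow into $v$ telescopes to $f_v(V_{<v}\cap\sigma[v])-f_v(\sigma[v])$. Thus $\partial\chi=b^\sigma-b$.

The flow $\chi$ may use arcs on which $c^\pi$ vanishes, so we reroute it using (F2). Fix $Z$, and let $\theta_p$ be the sum of $a^p_{uv}$ over the $\sigma$-forward arcs whose ends are separated by $Z$.

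Suppose that $\chi_{ip}>0$ and that $Z$ separates $i$ from $p$. We check that Lemma 3 applies with $X=X_{ip}$ and $\theta=\theta_p$. Take $u,v$ as in that lemma, with $a^p_{uv}>0$. Then $u\in\sigma[p]\cup p$. Also $v<u\le i$ and $v\notin X$, so $v\notin\sigma[p]$. Since $u\neq v$, the arc $(u,v)$ is $\sigma$-forward, and so $a^p_{uv}\le\theta_p$.

It follows that $\chi_{ip}\le2d^3\theta_p$. Each $p$ has at most $d$ neighbours, so
$$|(b^\sigma-b)(Z)|\le2d^4\sum_p\theta_p.$$
The right side is exactly the capacity of the $\sigma$-forward arcs separated by $Z$. Now (F2), applied to the forward arcs, gives (M2). ∎

## 4 The Minimum-cost Flow Program

A max-flow in a model $(b,c)$ produces a better vector $b+\partial\varphi$. Theorem 3 does not give a model at this vector, since it is not a greedy vector. We now approximate it by an average of few greedy vectors.

Let $K\ge1$ be an integer, let $\eta=1/(16K)$, and define
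$$s_\ell=\lfloor(1+\eta)^\ell\rfloor-2\qquad(\ell=0,1,\dots).$$
This sequence is nondecreasing and starts at $s_0=-1$. We discard arcs of capacity zero and write $\|c\|=\sum_ec_e$.

**Lemma 4.** *Let $(b,c)$ be a $K$-model with $c\neq0$, and let $0\le\varphi\le c/(2K)$. Suppose that integers $H\ge3$ and $T\ge1$ satisfy*
$$s_{H-3}>(4T+H)\,\|c\|/\min_ec_e.\tag{4}$$
*With $2T$ minimum-cost flow computations we can find $T$ orderings whose average greedy vector $\bar b$ satisfies*
$$\bar b(S)+\frac HT\,\mathrm{cut}_c(S)\ge(b+\partial\varphi)(S)\qquad\text{for all }S.\tag{5}$$

### 4.1 Choice of the orderings

Replace each arc $e$ by $H$ parallel copies, each of capacity $c_e$, with unit costs $s_0,\dots,s_{H-1}$. Put $\xi_0=0$. For $t=0,\dots,T-1$, do the following.

1. Find a minimum-cost flow with net outflow $\xi_t$, together with optimal potentials $y\in\mathbb R^V$.
2. Let $\sigma$ list $V$ in nonincreasing order of $y$.
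3. Put $\xi_{t+1}=\xi_t+\partial\varphi-(b^\sigma-b)$.

Thus $\xi_t$ is the accumulated difference between the target and the greedy vectors chosen so far.

Optimality of $y$ means the following for a copy of $(u,v)$ of cost $s$. If the copy is not full, then $y_u-y_v\le s$. If it is not empty, then $y_u-y_v\ge s$.

Such potentials take one more flow computation. The residual network has no negative cycle. Add a root with a zero-cost arc to every node, remove the capacities, and send one unit from the root to each node at minimum cost. This flow reaches every node and uses only arcs that are tight for the distances from the root. A search of its support gives these distances, and their negatives serve as $y$.

### 4.2 Proof of Lemma 4

We prove by induction that the flow problem for $\xi_t$ is feasible, with optimal cost
$$\Gamma_t\le4t\|c\|.$$
For $t=0$, use the zero flow. Now assume the claim for some $t<T$.

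We may assume that the optimal flow fills the copies of each arc in order of increasing index. Write the total flow on $e$ as $c_ez_e$. Then
$$\Gamma_t=\sum_ec_eW(z_e),\qquad W(z)=\int_0^zs_{\lfloor x\rfloor}\,dx.$$

**There is room on every arc.** We have $W\ge-H$ on $[0,H]$, and $W(z)\ge s_{H-3}-H$ for $z\ge H-2$. If some $z_e\ge H-2$, then (4) would give $\Gamma_t>4T\|c\|$. Hence $z_e<H-2$ for all $e$.

**A feasible flow for $\xi_{t+1}$.** For $e=(u,v)$, let $\alpha_e=\max(y_u-y_v,0)$ and $\ell=\lfloor z_e\rfloor$. Optimality of $y$ gives
$$y_u-y_v\le s_\ell,\qquad\text{and}\qquad y_u-y_v\ge s_{\ell-1}\ \text{ if }\ell\ge1.\tag{6}$$
A $\sigma$-forward arc has $y_u-y_v\ge0>s_0$, and therefore $z_e\ge1$.

Take $\psi$ from (M2) for $\sigma$, and put $h_e=(\varphi_e-\psi_e)/c_e$. Then $-1\le h_e\le2$, and $h_e$ can be negative only on forward arcs. Hence $0\le z_e+h_e\le H$. The values $c_e(z_e+h_e)$ form a feasible flow with net outflow $\xi_{t+1}$.

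**The change in cost on one arc.** Let $\kappa=(1+\eta)^{\max(\ell-1,0)}$. By (6), $\kappa\le\alpha_e+3$. If $h_e\ge0$, every slope of $W$ between $z_e$ and $z_e+h_e$ is at most
$$s_{\ell+2}\le(1+\eta)^3\kappa-2\le(1+4\eta)(\alpha_e+3)-2\le\alpha_e+4\eta\alpha_e+2.$$
If $h_e<0$, the arc is forward, so $\ell\geq1$ and $\alpha_e\le s_\ell\le(1+\eta)\kappa-2$. Every slope between $z_e+h_e$ and $z_e$ is then at least
$$s_{\ell-1}\ge\kappa-3\ge\alpha_e-\eta\alpha_e-2.$$
Since $|h_e|\le2$, in both cases
$$W(z_e+h_e)-W(z_e)\le\alpha_eh_e+8\eta\alpha_e+4.\tag{7}$$

**The total change in cost.** Let $Q=\sum_ec_e\alpha_e$. Then $\sum_e\alpha_e\varphi_e\le Q/(2K)$. The flow $\psi$ is supported on forward arcs, and the level sets $S_x=\{v:y_v>x\}$ are prefixes of $\sigma$. Using (M1),
$$\sum_e\alpha_e\psi_e=y\cdot(b^\sigma-b)=\int_{\mathbb R}\big(f(S_x)-b(S_x)\big)\,dx\ge\frac1K\int_{\mathbb R}\mathrm{cut}_c(S_x)\,dx=\frac QK.$$
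Multiplying (7) by $c_e$ and summing gives
$$\Gamma_{t+1}-\Gamma_t\le\frac Q{2K}-\frac QK+8\eta Q+4\|c\|=4\|c\|.$$
This completes the induction.

In particular, $\xi_T=T(b+\partial\varphi-\bar b)$ is the net outflow of a flow between $0$ and $Hc$. Hence $\xi_T(S)\le H\,\mathrm{cut}_c(S)$ for all $S$, which is (5). ∎

## 5 The Minimization Algorithm

Set
$$K=2d^9,\qquad P=\lceil8K\ln(16KnU)\rceil,\qquad T=4KPH,$$
where $H\ge3$ is the least integer such that
$$s_{H-3}>(4T+H)\cdot3Kn^2U\cdot2^PT.\tag{8}$$
The right side is $2^{O(P)}H^2$, so $H=O(KP)$ and $T=O(K^2P^2)$.

Start with $(b,c)=(b^\pi,c^\pi)$ for any ordering $\pi$. If $c=0$, then $f=b$ and the problem is trivial. Otherwise repeat the following phase $P$ times.

1. Apply (F3) to $b$ and $c/(2K)$ to obtain a flow $\varphi$.
2. Apply Lemma 4 to obtain $T$ orderings.
3. Let $(\bar b,\bar c)$ be the average of their models from Theorem 3.
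4. Replace $(b,c)$ by $\frac12(b+\bar b,\ c+\bar c)$.

Finally, output a minimizer of the quadratic function $b(S)+\mathrm{cut}_c(S)/(2K)$.

### 5.1 Proof of Theorem 1

**The steps are valid.** The pair $(b,c)$ is always an average of models from Theorem 3. It is therefore a $K$-model, and $|b_u|\le2U$. Applying (M1) to $\{u\}$ gives $c_{uv}\le3KU$. All entries of $b$ and $c$ are multiples of $1/(2^PT)$. Thus (8) implies (4) in every phase.

**Progress.** Let $f^*=\min f$ and $\delta=H/T=1/(4KP)$. For the current model, define
$$\mu(\varepsilon)=\min_S\big(b(S)+\varepsilon\,\mathrm{cut}_c(S)\big).$$
This function is concave and nondecreasing. By (M1) and (1), $\mu(1/K)\le f^*\le\mu(1)$. We claim that after $i$ phases
$$\mu(i\delta)\ge f^*-\gamma_i,\qquad\text{where }\ \gamma_i=2nU\Big(1-\frac1{8K}\Big)^i.\tag{9}$$
For $i=0$, this follows from $f^*\le0$ and $|b_u|\le2U$.

Suppose (9) holds for some $i<P$. Put $\varepsilon=i\delta$ and $\tau=1/(4K)$. Since $(1-\tau)\varepsilon+\tau\le1/(2K)$, concavity gives
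$$\mu\big(1/(2K)\big)\ge(1-\tau)\mu(\varepsilon)+\tau\mu(1)\ge f^*-(1-\tau)\gamma_i.$$
By (F3) and (5), the same lower bound holds for $\bar b(S)+\delta\,\mathrm{cut}_c(S)$, for every $S$. The new model $(b',c')$ has $c'\ge c/2$, so
$$
\begin{aligned}
b'(S)+(\varepsilon+\delta)\,\mathrm{cut}_{c'}(S)&\ge\tfrac12\big(b(S)+\varepsilon\,\mathrm{cut}_c(S)\big)+\tfrac12\big(\bar b(S)+\delta\,\mathrm{cut}_c(S)\big)\\
&\ge f^*-(1-\tau/2)\gamma_i.
\end{aligned}
$$
This is (9) for $i+1$.

**Exactness.** At the end, $P\delta=1/(4K)$ and $\gamma_P\le1/(8K)$. The output $S$ satisfies
$$f^*-\gamma_P\le b(S)+\frac{\mathrm{cut}_c(S)}{4K}\qquad\text{and}\qquad b(S)+\frac{\mathrm{cut}_c(S)}{2K}\le f^*.$$
Subtracting gives $\mathrm{cut}_c(S)\le4K\gamma_P\le\frac12$. Since $b(S)\le f^*$, inequality (1) yields $f(S)\le f^*+\frac12$. As $f$ is integer-valued, $S$ is a minimizer.

**Running time.** The algorithm computes $O(PT)=O(K^5\log^3nU)$ flows and models. Each network has at most $n+2$ nodes and $O(nd^2H)$ arcs. After scaling capacities and demands by $2K\cdot2^PT$, all data are integers with $O(P)$ bits. Fact (F1) and Theorem 3 give the stated bounds. ∎

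### 5.2 Sums and multi-label functions

**Corollary 1.** *Let $f=\sum_\alpha f^\alpha$, where each $f^\alpha$ is a function on a set $V_\alpha\subseteq V$ and satisfies the hypotheses of Theorem 1. Let $m=n+\sum_\alpha|V_\alpha|$. Then $f$ can be minimized with $m^{1+o(1)}(d\log mU)^{O(1)}$ time and evaluations of summands.*

*Proof.* An ordering of $V$ induces an ordering of each $V_\alpha$. The sum of the resulting $K$-models is a $K$-model of $f$ with at most $md^2$ arcs. The algorithm uses sparsity only through Theorem 3, so it applies with $U$ replaced by $mU$. ∎

Here the sum itself may have variables of arbitrarily high degree.

**Corollary 2.** *Let $F:\{0,\dots,L\}^n\to\mathbb Z$ be submodular with respect to coordinatewise minimum and maximum, with $|F|\le U$. Suppose its mixed second differences vanish outside a given graph of maximum degree at most $d$. Then $F$ can be minimized with $n^{1+o(1)}(dL\log nU)^{O(1)}$ time and evaluations.*

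*Proof.* We use the standard extension from a ring family [20]. For $X\subseteq V\times\{1,\dots,L\}$, let $\ell_i(X)$ be the largest $\ell$ with $(i,\ell)\in X$, or $0$ if there is none. Put
$$f(X)=F(\ell(X))+2U\Big(\sum_i\ell_i(X)-|X|\Big).$$
The function $F(\ell)+2U\sum_i\ell_i$ is nondecreasing and submodular. Also $\ell(X\cup Y)=\ell(X)\vee\ell(Y)$ and $\ell(X\cap Y)\le\ell(X)\wedge\ell(Y)$. Hence $f$ is submodular, and it has an interaction graph of degree at most $(d+1)L$. Finally, $f(X)\ge F(\ell(X))$, with equality on the threshold encoding of each labeling. Apply Theorem 1 to $f-f(\emptyset)$. ∎

## 6 A Fourth Order Function with No Decomposition

*Proof of Theorem 2.* Index the variables modulo $n$, and put $\omega_t=2x_t-1\in\{-1,1\}$. Up to an additive constant, define
$$
\begin{aligned}
F=-\sum_t\big(&\omega_t\omega_{t+1}\omega_{t+2}\omega_{t+3}+\omega_t\omega_{t+1}\omega_{t+3}\omega_{t+4}\\
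&+5\omega_t\omega_{t+1}+\omega_t\omega_{t+2}+3\omega_t\omega_{t+3}+\omega_t\omega_{t+4}\big).
\end{aligned}
$$
Only variables at cyclic distance at most 4 interact, so the degree is 8.

**Submodularity.** A pair at distance 1, 3 or 4 lies in 5, 3 or 1 of the quartic products, respectively. These numbers are the weights of the corresponding quadratic terms, so $I\ge0$ for such pairs. For a pair at distance 2,
$$I(t,t+2\mid x)=4\big(1+\omega_{t-1}\omega_{t+1}+\omega_{t+1}\omega_{t+3}+\omega_{t-1}\omega_{t+3}\big).$$
This equals 16 if $\omega_{t-1}=\omega_{t+1}=\omega_{t+3}$, and 0 otherwise. Thus $F$ is submodular.

**The summands.** Write $F$ as a sum of submodular functions, and let $h$ be one of them. Its negated second derivatives satisfy $0\le I_h\le I$. Hence $I_h(t,t+2\mid x)$ vanishes unless $\omega_{t-1}=\omega_{t+3}$.

Let $\hat h_t=\mathbb E[h\,\omega_t\omega_{t+1}\omega_{t+2}\omega_{t+3}]$, where the expectation is over uniform labelings. Averaging first over $\omega_t$ and $\omega_{t+2}$ gives
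$$
\begin{aligned}
\hat h_{t-1}&=-\tfrac14\,\mathbb E\big[I_h(t,t+2\mid x)\,\omega_{t-1}\omega_{t+1}\big]\\
&=-\tfrac14\,\mathbb E\big[I_h(t,t+2\mid x)\,\omega_{t+3}\omega_{t+1}\big]=\hat h_t.
\end{aligned}
$$
So $\hat h_t$ does not depend on $t$. The corresponding coefficient of $F$ is $-1$, so some summand has $\hat h_t\ne0$ for all $t$. That summand depends on every variable. ∎

The proof still works after adding any submodular quadratic terms on pairs not at distance 2. There are therefore bounded-degree examples of large treewidth as well, on which dynamic programming is not efficient.

## 7 Discussion and open problems

Table 1 compares exact solvers when term sizes and degrees are constant and $U$ is polynomial in $n$.

| Method | Assumption on the submodular function | Time |
|---|---|---|
| Cutting planes [16, 14] | none | $\tilde O(n^3)$, plus $\tilde O(n^2)$ evaluations |
| Transformation with AVs [19], using [5] | given as $O(n)$ graph-representable terms | $n^{1+o(1)}$ |
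| Axiotis et al. [2], using [5] | given as $O(n)$ submodular terms | $n^{1+o(1)}$ |
| Theorem 1 | bounded-degree interaction graph | $n^{1+o(1)}$ |

*Table 1. Exact minimization of sparse higher order submodular functions.*

Minimum cut on bounded-degree graphs is a special case of our problem. For constant $d$ and polynomially bounded values, Theorem 1 thus places the minimization of an arbitrary submodular Markov random field between minimum cut and minimum-cost flow, up to logarithmic factors.

The result is theoretical. Our analysis allows $O(d^{45}\log^3nU)$ flow computations, and we have not implemented the algorithm. Reducing this dependence on $d$ is the first open problem.

The second is to minimize every submodular polynomial of fixed order in time almost linear in its number of monomials, with no bound on the degrees of the interaction graph. Sections 4 and 5 apply to any class of functions for which $K$-models can be computed at greedy vectors. For polynomially bounded values, it would therefore suffice to construct such models in almost-linear time with $K=n^{o(1)}$. We do not know whether they exist, even for order four.
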